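\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}_0}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\cd}{\stackrel{d}{\to}}
\newcommand{\cp}{\stackrel{p}{\to}}

\title{Active Statistical Inference without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The confidence intervals of \emph{active inference}, introduced by Zrnic and Cand\`es, rest on a central limit theorem for the minimizer of a loss that may be neither smooth nor convex. The existing proof draws on bracketing entropy, chaining, and a separate peeling argument for the rate of convergence. We give a short proof that needs none of these. The idea is to measure a function by the $L^p$ norm of its slope between two random points. One second-moment calculation in this norm controls the linearization error at all distances from the target, so the rate and the limit law come out together. Beyond calculus and basic measure theory, the only input is the classical central limit theorem. The same argument covers sequential data collection. We also spell out a moment condition that the original proof uses tacitly, and show that the theorem is false without it.
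\end{abstract}

\section{Introduction}

When labels are expensive and predictions are cheap, one can label a random subset of the data, favoring points where the predictions look unreliable, and use those labels to debias the predictions. Zrnic and Cand\`es \cite{ZC} developed this strategy for general M-estimation. Their main result \cite[Thm.~1]{ZC} says that the resulting estimator is asymptotically normal, however poor the predictive model is.

Two features make the result nontrivial. The loss may have kinks, as it does for quantiles, so one cannot Taylor-expand its gradient. In addition, debiasing gives negative weight to some terms, so the empirical loss need not be convex even when the original loss is. The proof in \cite{ZC} therefore follows van der Vaart \cite[Thm.~5.23]{vdV} and imports two facts: the linearization error is negligible at distance $O(n^{-1/2})$ from the target \cite[Lem.~19.31]{vdV}, and the estimator lies within that distance \cite[Cor.~5.53]{vdV}. Both come from a bracketing maximal inequality \cite[Lem.~19.34]{vdV}, which is proved by chaining, truncation, and Bernstein's inequality. The second also requires peeling the parameter space into shells. Is all this necessary?

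We show that both facts can be replaced by one variance calculation. We introduce a norm on Lipschitz functions that bounds their growth by $(1+|h|)^{3/2}$, and whose square behaves like a variance under summation. Each property takes a paragraph to verify. Dominated convergence then shows that the rescaled linearization error tends to zero in this norm. Since $3/2<2$, the curvature of the population loss absorbs the error wherever the estimator happens to be, and completing a square finishes the proof.

No generality is lost. We work under the hypotheses used by the proof in \cite{ZC}, and two of that paper's conditions---convexity of the loss and a Hessian for the predicted loss---are not needed. The entire proof of the main theorem is in Appendices~\ref{app:growth}--\ref{app:batch}.

\section{Problem description}
\label{sec:problem}

Let $(X_i,Y_i)$, $i\ge 1$, be i.i.d.~copies of a feature--label pair $(X,Y)$. The target $\theta^*\in\R^d$ minimizes $L(\theta)=\E[\ell_\theta(X,Y)]$. We see every $X_i$ and a prediction $f(X_i)$. We see $Y_i$ only if $\xi_i=1$, where, given the data, the $\xi_i\sim\mathrm{Bern}(\pi(X_i))$ are independent. The \emph{active estimator} is a measurably chosen minimizer of
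\begin{equation}
\label{eq:loss}
\hat L(\theta)=\frac1n\sum_{i=1}^n L_i(\theta),\qquad
L_i(\theta)=\ell_\theta(X_i,f(X_i))+w_i\big(\ell_\theta(X_i,Y_i)-\ell_\theta(X_i,f(X_i))\big),
\end{equation}
where $w_i=\xi_i/\pi(X_i)$. There are two versions of the procedure.
\begin{itemize}
\item In the \emph{batch} version, $f$ is fixed and $\pi$ belongs to a family $\pi_\eta=\eta u$, $\eta\in\cH$, where $u$ is a fixed uncertainty score. We write $\hat\theta^\eta$ for the estimator based on $\pi_\eta$. The value $\hat\eta$ actually used is the largest $\eta\in\cH$ for which $\eta\sum_i u(X_i)$ is at most a budget $n_b$. For us it only matters that $\hat\eta$ is a function of $X_1,\dots,X_n$.
\item In the \emph{sequential} version, the $t$th term of \eqref{eq:loss} uses a model $f_t$ and a rule $\pi_t>0$ that are measurable with respect to the past, $\F_{t-1}=\sigma((X_s,\xi_s,\xi_sY_s):s<t)$. The coin $\xi_t$ is tossed afresh at step $t$.
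\end{itemize}

Throughout, $|\cdot|$ is the Euclidean norm and $B$ is a closed ball of some radius $\delta>0$ around $\theta^*$. The following is the part of \cite[Ass.~1]{ZC} that we use.

\begin{assumption}[Smoothness]
\label{ass:smooth}
For all $(x,y)$, the map $\theta\mapsto\ell_\theta(x,y)$ is differentiable at $\theta^*$. On $B$, the losses $\ell_\theta(x,y)$ and $\ell_\theta(x,f(x))$ have Lipschitz constants $C(x,y)$ and $C(x)$, with $C(X,Y)$ and $C(X)$ square-integrable. The function $L$ has a Hessian $H\succ0$ at $\theta^*$.
\end{assumption}

\section{Related work}

The proof in \cite{ZC} is modeled on the one for prediction-powered M-estimators \cite{ADZ} and on \cite[Ch.~5]{vdV}. Among later treatments of related sampling designs, Kluger and Bates \cite{KB} use symmetrization and chaining, while Skalnes and Oberst \cite{SO} assume continuously differentiable estimating equations. When the \emph{empirical} loss is convex, the elementary method of Hjort and Pollard \cite{HP} applies; see also \cite{Brunel}. This covers \eqref{eq:loss} for means and generalized linear models, but not, for example, for quantiles.

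Our two inequalities are of classical types. Proposition~\ref{prop:growth} is a weighted form of the fractional Morrey--Sobolev embedding, or of the Garsia--Rodemich--Rumsey inequality \cite{GRR}. Such embeddings are a familiar way to bound likelihood random fields; see Yoshida \cite[Rem.~2.2]{Yoshida}. Proposition~\ref{prop:variance} is the martingale type~2 inequality for $L^p$, and we include its standard proof by differentiating the squared norm \cite{Pisier,Pinelis}. Closest in spirit is Zinn \cite{Zinn}, who obtained the Jain--Marcus central limit theorem for Lipschitz processes from the theory of type~2 maps.

The last step of our proof also has a history: a remainder bound that is allowed to grow with the distance from the target is the device used by Huber \cite{Huber} and Pollard \cite{Pollard} to get from consistency to normality. Our contribution is the choice of a single norm, on the whole local parameter space, for which such a bound follows from dominated convergence. We are not aware of an earlier proof along these lines.

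\section{Warm-up: a variance calculation for functions}
\label{sec:warmup}

Write $\theta=\theta^*+h/\sqrt n$. The centered error made by linearizing $n\hat L$ at $\theta^*$ has the form
\[
S_n(h)=\frac{1}{\sqrt n}\sum_{i=1}^n g_{n,i}(h),
\]
where, for a fixed sampling rule, the $g_{n,i}$ are i.i.d.~mean-zero Lipschitz functions that tend to zero pointwise. At a fixed $h$ there is little to do: $\E[S_n(h)^2]=\E[g_{n,1}(h)^2]\to0$ by dominated convergence. The difficulty is that we need the error at the estimator, where $h$ is random and not yet known to be bounded. We will repeat the same calculation with the absolute value replaced by a norm.

\paragraph{The slope norm}
Let $\Lip$ be the space of Lipschitz functions $g:\R^d\to\R$ with $g(0)=0$. Set $p=4d$, and let $\mu$ be the probability measure on $\R^d$ with density proportional to $(1+|a|)^{-2d}$. Define
\[
Dg(a,b)=\frac{g(a)-g(b)}{|a-b|},\qquad N(g)=\|Dg\|_{L^p(\mu\otimes\mu)}.
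\]
Thus $N(g)$ is at most the Lipschitz constant of $g$. Unlike the Lipschitz constant, it tends to zero whenever the functions tend to zero pointwise with uniformly bounded slopes. It nevertheless controls every value of $g$.

\begin{prop}
\label{prop:growth}
There is a constant $c_d$ such that $|g(h)|\le c_d\,N(g)\,(1+|h|)^{3/2}$ for all $g\in\Lip$ and $h\in\R^d$.
\end{prop}

\paragraph{Adding variances}
Up to a constant, the squared norm also obeys the usual bound for the variance of a sum.

\begin{prop}
\label{prop:variance}
Let $g_1,\dots,g_n$ be random functions in $\Lip$ with $\E[N(g_t)^2]<\infty$. Suppose that there is a filtration $(\F_t)$ with respect to which $g_1(h),\dots,g_n(h)$ are martingale differences for every $h$. Then
\[
\E\big[N(g_1+\dots+g_n)^2\big]\le(p-1)\sum_{t=1}^n\E\big[N(g_t)^2\big].
\]
\end{prop}

The exponent $p$ acts only on the parameter space. The data enter through second moments, which is why no higher moments are needed below.

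\section{Batch active inference}
\label{sec:batch}

Let $\Delta(x,y)$ be the smallest Lipschitz constant of $\theta\mapsto\ell_\theta(x,y)-\ell_\theta(x,f(x))$ on $B$, and let $\eta^*$ denote the limiting value of $\hat\eta$.

\begin{assumption}[Square-integrable increments]
\label{ass:moment}
$\E[\Delta(X,Y)^2/\pi_{\eta^*}(X)]<\infty$.
\end{assumption}

Given Assumption~\ref{ass:smooth}, this says exactly that the increment $L_i$ has a square-integrable Lipschitz constant on $B$.\footnote{The rule may vanish where $\Delta=0$, with the convention $0/0=0$. At such points the correction in \eqref{eq:loss} is constant on $B$, so $L_i(\theta)-L_i(\theta^*)$ remains unbiased.} The condition is not displayed in \cite{ZC}, but it is the hypothesis of the results from \cite{vdV} that are applied to $L_i$ there. Example~\ref{ex:batch} shows that it cannot be omitted.

\begin{theorem}[Batch CLT of \cite{ZC}]
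\label{thm:batch}
Let $\eta^*\in\cH$ satisfy $\P(\hat\eta\ne\eta^*)\to0$ and $\hat\theta^{\eta^*}\cp\theta^*$. Under Assumptions~\ref{ass:smooth} and~\ref{ass:moment},
\[
\sqrt n(\hat\theta^{\hat\eta}-\theta^*)\cd\cN(0,\Sigma_*),\qquad \Sigma_*=H^{-1}\Var\big(\nabla L_1(\theta^*)\big)H^{-1},
\]
where $L_1$ is formed with the rule $\pi_{\eta^*}$. In particular, if $\hat\Sigma\cp\Sigma_*$ and $\Sigma_{*,jj}>0$, the interval $\hat\theta^{\hat\eta}_j\pm z_{1-\alpha/2}(\hat\Sigma_{jj}/n)^{1/2}$ covers $\theta_j^*$ with probability tending to $1-\alpha$.
\end{theorem}

Here $z_q$ is the standard normal $q$-quantile. Assumption~\ref{ass:moment} is automatic when the rule is bounded away from zero, as the mixed rules recommended in \cite{ZC} are, because $\Delta(x,y)\le C(x,y)+C(x)$. For means and generalized linear models the correction is affine in $\theta$, and the assumption just says that $\Sigma_*$ is finite.

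\section{Sequential active inference}
\label{sec:seq}

Proposition~\ref{prop:variance} does not require independence, so the proof carries over to the sequential estimator $\hat\theta$. As $f_t$ and $\pi_t$ now vary, the regularity of $L_t$ must be uniform in $t$ in some sense (Example~\ref{ex:seq}). Write
\[
G_t=\nabla L_t(\theta^*),\qquad R_t(v)=L_t(\theta^*+v)-L_t(\theta^*)-v^\top G_t,\quad |v|\le\delta .
\]

\begin{assumption}[Uniformity]
\label{ass:uniform}
At least one of the following holds.
\begin{itemize}
\item[(a)] $\nabla L_t$ is $A_t$-Lipschitz on $B$, where $\frac1n\sum_{t\le n}\E[A_t^2\mid\F_{t-1}]=O_P(1)$.
\item[(b)] $R_t$ is $\Lambda_t$-Lipschitz, the $\Lambda_t^2$ are uniformly integrable, and $\sup_t\E|R_t(v)|=o(|v|)$ as $v\to0$.
\end{itemize}
\end{assumption}

\begin{theorem}[Sequential CLT]
\label{thm:seq}
Let Assumption~\ref{ass:smooth} hold for each $f_t$, let Assumption~\ref{ass:uniform} hold, and let $\hat\theta\cp\theta^*$. Suppose that, for a fixed matrix $V_*$, all unit vectors $e$, and all $\epsilon>0$,
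\begin{equation}
\label{eq:lindeberg}
\frac1n\sum_{t=1}^n\Var(G_t\mid\F_{t-1})\cp V_*,\qquad
\frac1n\sum_{t=1}^n\E\big[(e^\top G_t)^2\one\{|e^\top G_t|>\epsilon\sqrt n\}\mid\F_{t-1}\big]\cp0 .
\end{equation}
Then the conclusions of Theorem~\ref{thm:batch} hold for $\hat\theta$, with $\Sigma_*=H^{-1}V_*H^{-1}$.
\end{theorem}

Case (a) makes precise the setting of \cite[Thm.~2]{ZC}. If the Hessians $\nabla^2L_t$ are $M$-Lipschitz on $B$, we may take $A_t=\|\nabla^2L_t(\theta^*)\|+M\delta$. The condition then asks that the average conditional second moment of $\nabla^2L_t(\theta^*)$ be bounded in probability. This is presupposed in \cite{ZC}, where a martingale central limit theorem is applied to these matrices. Case (b) goes further: it requires no second derivatives of the increments, and so allows losses with kinks.

\section{Conditions on the sampling rule}

We close by showing that Assumptions~\ref{ass:moment} and~\ref{ass:uniform} are not artifacts of our method. Each example below satisfies the hypotheses displayed in the corresponding theorem of \cite{ZC}, including convexity, and has $\theta^*=0$ and $\Sigma_*=1$. In both, the predictions give the right gradient but the wrong curvature, and labels are too rare to repair it. We write $\bar w=\frac1n\sum_i w_i$.

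\begin{example}[Batch]
\label{ex:batch}
Let $X=Y$ be uniform on the sample space $[-1,1]\setminus\{0\}$. Take $\ell_\theta(x,y)=|\theta-y|$, $f(x)=\sign(x)$, $u(x)=x^2$, $\cH=\{1/2\}$, and $n_b=n/2$. On $[-1,1]$ we have $L(\theta)=(1+\theta^2)/2$ and $\E[\ell_\theta(X,f(X))]=1$. Also $\nabla L_i(0)=-\sign(X_i)$.

The function $\hat L$ has slope $-1$ to the left of $[-1,1]$ and slope $1$ to the right. It converges to $L$ pointwise by the law of large numbers, and has Lipschitz constant at most $1+2\bar w=O_P(1)$. The convergence is therefore uniform on $[-1,1]$, and the minimizer $\hat\theta$ is consistent.

However, the expected number of labeled points in $I_n=[-n^{-2/5},n^{-2/5}]$ is at most $n^{-1/5}$. When there are none, $\hat L$ is affine on $I_n$ with slope $-\frac1n\sum_i\sign(X_i)$, which is nonzero with probability tending to one. Hence $\P(\sqrt n|\hat\theta|\ge n^{1/10})\to1$.
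\end{example}

\begin{example}[Sequential]
\label{ex:seq}
Let $X\sim\cN(0,1)$, $Y=1$, $f_t\equiv2$, $\pi_t\equiv2^{-t}$, and $\ell_\theta(x,y)=x\theta+y\theta^2/2$ for $y>0$. Then $G_t=X_t$, and every Hessian is constant in $\theta$. Almost surely only finitely many labels are collected, so $\bar w\to0$ and eventually $\hat\theta=-\frac1n\sum_tX_t/(2-\bar w)$. The limiting variance is $1/4$ rather than $1$.
\end{example}

\begin{thebibliography}{99}

\bibitem{ADZ} A.~N. Angelopoulos, J.~C. Duchi, and T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453, 2023.

\bibitem{Brunel} V.-E. Brunel. Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612, 2025.

\bibitem{Dvoretzky} A. Dvoretzky. Asymptotic normality for sums of dependent random variables. In \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, volume~2, 1972.

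\bibitem{GRR} A.~M. Garsia, E. Rodemich, and H. Rumsey, Jr. A real variable lemma and the continuity of paths of some Gaussian processes. \emph{Indiana University Mathematics Journal}, 20:565--578, 1970.

\bibitem{HP} N.~L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993; arXiv:1107.3806.

\bibitem{Huber} P.~J. Huber. The behavior of maximum likelihood estimates under nonstandard conditions. In \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, volume~1, pages 221--233, 1967.

\bibitem{KB} D.~M. Kluger and S. Bates. M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933, 2026.

\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4):1679--1706, 1994.

\bibitem{Pisier} G. Pisier. Martingales with values in uniformly convex spaces. \emph{Israel Journal of Mathematics}, 20:326--350, 1975.

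\bibitem{Pollard} D. Pollard. New ways to prove central limit theorems. \emph{Econometric Theory}, 1(3):295--313, 1985.

\bibitem{SO} E. Skalnes and M. Oberst. Fixed-size active statistical inference. arXiv:2610.27389, 2026.

\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{Yoshida} N. Yoshida. Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field. arXiv:2102.12460, 2021.

\bibitem{Zinn} J. Zinn. A note on the central limit theorem in Banach spaces. \emph{Annals of Probability}, 5(2):283--286, 1977.

\bibitem{ZC} T. Zrnic and E.~J. Cand\`es. Active statistical inference. arXiv:2403.03208, 2024.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:growth}}
\label{app:growth}

We show that a nearly extremal pair of points forces a large slope at all nearby pairs. Let
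\[
M=\sup_{a\ne b}\frac{|g(a)-g(b)|}{(1+|a|+|b|)\sqrt{|a-b|}},
\]
which is finite because $g$ is Lipschitz. Since $|g(h)|\le M(1+|h|)^{3/2}$, it suffices to prove $M\le c_dN(g)$.

Choose $a\neq b$ with $|g(a)-g(b)|\ge\frac34M\rho\sqrt s$, where $s=|a-b|$ and $\rho=1+|a|+|b|\ge s$. Let $a'$ and $b'$ lie in the balls of radius $s/144$ around $a$ and $b$. Then $1+|a'|\le2\rho$, so
\[
|g(a')-g(a)|\le M\cdot3\rho\cdot\sqrt{s/144}=\tfrac14M\rho\sqrt s ,
\]
and likewise for $b'$. Hence $|g(a')-g(b')|\ge\frac14M\rho\sqrt s$. As $0<|a'-b'|\le2s$, we get $|Dg(a',b')|\ge M\rho/(8\sqrt s)$. Each of the two balls has $\mu$-measure at least $c\,s^d\rho^{-2d}$, where $c>0$ depends only on $d$. Because $p=4d$,
\[
N(g)^p\ge\Big(\frac{M\rho}{8\sqrt s}\Big)^{4d}\big(c\,s^d\rho^{-2d}\big)^2=c^2(M/8)^p. \tag*{$\square$}
\]

\subsection{Proof of Proposition \ref{prop:variance}}
\label{app:variance}

Norms and integrals here refer to $L^p(\mu\otimes\mu)$. For $U,V$ in this space, let $P(s)=\int(U+sV)^p$, a polynomial in $s$. Since $p$ is even, $\phi(s):=\|U+sV\|^2=P(s)^{2/p}$. If $P$ has no real zero, then $2/p\le1$ and H\"older's inequality give
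\[
\phi''\le\tfrac2p\,P^{2/p-1}P''=2(p-1)P^{2/p-1}\int(U+sV)^{p-2}V^2\le2(p-1)\|V\|^2 .
\]
If $P(s_0)=0$, then $\phi(s)=(s-s_0)^2\|V\|^2$ and the same bound holds. By Taylor's formula,
\[
\|U+V\|^2\le\|U\|^2+2\int J(U)V+(p-1)\|V\|^2,
\]
where $J(U)=\|U\|^{2-p}U^{p-1}$ and $J(0)=0$.

Take $U=D(g_1+\dots+g_{t-1})$ and $V=Dg_t$. By H\"older's inequality, $\E\int|J(U)V|\le\E[\|U\|\|V\|]<\infty$. At each pair $a\neq b$, the value of $J(U)$ is $\F_{t-1}$-measurable and the value of $V$ has conditional mean zero. So the middle term has expectation zero by Fubini's theorem. Taking expectations and summing over $t$ proves the claim. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:batch}}
\label{app:batch}

Translate so that $\theta^*=0$. Generate the labeling decisions for all rules at once as $\one\{U_i\le\pi_\eta(X_i)\}$, with $U_i$ i.i.d.~uniform on $[0,1]$ and independent of the data. Then $\hat\theta^{\hat\eta}=\hat\theta^{\eta^*}$ on the event $\{\hat\eta=\eta^*\}$, so it is enough to treat the fixed rule $\pi_{\eta^*}$.

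The $L_i$ are now i.i.d., differentiable at $0$, and Lipschitz on $B$ with constant $K_i=C(X_i)+w_i\Delta(X_i,Y_i)$. This constant is square-integrable because $\E[w_i^2\Delta^2]=\E[\Delta^2/\pi_{\eta^*}]$. For $v\in B$,
\[
Q(v):=\E[L_i(v)-L_i(0)]=L(v)-L(0)=\tfrac12v^\top Hv+o(|v|^2).
\]
The gradients $G_i=\nabla L_i(0)$ satisfy $|G_i|\le K_i$, and $\E[G_i]=\nabla Q(0)=0$ by dominated convergence. By the central limit theorem, $Z_n:=n^{-1/2}\sum_iG_i\cd\cN(0,\Var(G_1))$.

\paragraph{The linearization error}
Let $\Pi$ be the Euclidean projection onto $B$, which is $1$-Lipschitz. Define
\begin{equation}
\label{eq:defs}
r_i(v)=L_i(v)-L_i(0)-v^\top G_i-Q(v),\qquad g_{n,i}(h)=\sqrt n\,r_i\big(\Pi(h/\sqrt n)\big),\qquad S_n=\frac1{\sqrt n}\sum_{i=1}^ng_{n,i}.
\end{equation}
The $g_{n,i}\in\Lip$ are i.i.d.~with mean zero. The slopes of $g_{n,1}$ are bounded by $2K_1+\E[K_1]$, and $g_{n,1}\to0$ pointwise because $r_1(v)=o(|v|)$. Apply Proposition~\ref{prop:variance}, and then dominated convergence, first under $\mu\otimes\mu$ and then under $\P$:
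\[
\E[N(S_n)^2]\le(p-1)\,\E[N(g_{n,1})^2]\to0 .
\]

\paragraph{Completing the square}
For $|h|\le\delta\sqrt n$, the definitions \eqref{eq:defs} give the identity
\[
F_n(h):=n\big(\hat L(h/\sqrt n)-\hat L(0)\big)=h^\top Z_n+nQ(h/\sqrt n)+S_n(h).
\]
By Proposition~\ref{prop:growth}, $|S_n(h)|\le c_dN(S_n)(1+|h|)^{3/2}$ for all $h$ simultaneously, and $N(S_n)\cp0$. So for every random sequence with $h_n/\sqrt n\cp0$,
\[
F_n(h_n)=h_n^\top Z_n+\tfrac12h_n^\top Hh_n+o_P(1)\,(1+|h_n|^2).
\]
This applies to $\tilde h=-H^{-1}Z_n$, which is $O_P(1)$. By consistency, it also applies to $\hat h=\sqrt n\,\hat\theta^{\eta^*}$, which minimizes $F_n$. Subtracting, and using $|\hat h|^2\le2|\hat h-\tilde h|^2+2|\tilde h|^2$, we obtain
\[
0\ge F_n(\hat h)-F_n(\tilde h)=\tfrac12(\hat h-\tilde h)^\top H(\hat h-\tilde h)+o_P(1)\,(1+|\hat h-\tilde h|^2).
\]
With $\lambda>0$ the smallest eigenvalue of $H$, this yields $(\lambda/2-o_P(1))\,|\hat h-\tilde h|^2\le o_P(1)$. Therefore $\hat h=-H^{-1}Z_n+o_P(1)$. Slutsky's theorem gives both the limit law and the coverage. \hfill$\square$

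\subsection{Proof of Theorem \ref{thm:seq}}

Keep $\theta^*=0$, $Q=L-L(0)$, and the definitions of $Z_n$ and \eqref{eq:defs}. Given $\F_{t-1}$, the model and the rule are fixed. As above, $G_t$ and $g_{n,t}(h)$ therefore have conditional mean zero, and they are $\F_t$-measurable.

We use the martingale central limit theorem \cite{Dvoretzky}: if real martingale differences $\zeta_t$ satisfy $\frac1n\sum_t\E[\zeta_t^2\mid\F_{t-1}]\cp\sigma^2$ for a constant $\sigma^2$, and $\frac1n\sum_t\E[\zeta_t^2\one\{|\zeta_t|>\epsilon\sqrt n\}\mid\F_{t-1}]\cp0$ for all $\epsilon>0$, then $n^{-1/2}\sum_t\zeta_t\cd\cN(0,\sigma^2)$. With \eqref{eq:lindeberg} and the Cram\'er--Wold device, it gives $Z_n\cd\cN(0,V_*)$. The last step of Appendix~\ref{app:batch} made no use of independence, so it remains to prove $N(S_n)\cp0$.

Let $T_t=\frac1n\sum_{s\le t}\E[N(g_{n,s})^2\mid\F_{s-1}]$. It suffices to show $T_n\cp0$. Indeed, $S_n$ then agrees with $S_n'=n^{-1/2}\sum_t\one\{T_t\le1\}g_{n,t}$ with probability tending to one. Since $T_t$ is $\F_{t-1}$-measurable, Proposition~\ref{prop:variance} gives $\E[N(S_n')^2]\le(p-1)\E[\min(T_n,1)]\to0$.

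Write $g_{n,t}=k_{n,t}-q_n$, where $k_{n,t}(h)=\sqrt n\,R_t(\Pi(h/\sqrt n))$ and $q_n(h)=\sqrt n\,Q(\Pi(h/\sqrt n))$. By dominated convergence $N(q_n)\to0$, so only $k_{n,t}$ needs attention.

In case (a), $|\nabla R_t(v)|\le A_t|v|$, and hence $|Dk_{n,t}(a,b)|\le A_t\min\{\delta,(|a|+|b|)/\sqrt n\}$. By bounded convergence, $N(k_{n,t})\le\epsilon_nA_t$ for a deterministic sequence $\epsilon_n\to0$. Thus $T_n\cp0$.

In case (b), $|Dk_{n,t}|\le\Lambda_t$, and $\sup_t\E|k_{n,t}(h)|\to0$ for every $h$. Bounded convergence gives $m_n:=\int\sup_t\E|Dk_{n,t}|\,d(\mu\otimes\mu)\to0$. On the event $\{\Lambda_t\le\kappa\}$ we have $|Dk_{n,t}|^p\le\kappa^{p-1}|Dk_{n,t}|$, so by Jensen's inequality
\[
\sup_t\E[N(k_{n,t})^2]\le(\kappa^{p-1}m_n)^{2/p}+\sup_t\E\big[\Lambda_t^2\one\{\Lambda_t>\kappa\}\big].
\]
Letting $n\to\infty$ and then $\kappa\to\infty$ shows that $\E[T_n]\to0$. \hfill$\square$

\end{document}
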